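# A Sharp Tail Condition for the Convergence Rate of Reduced-Memory Kalman-Based Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Kalman-based Stochastic Gradient Descent is a limited-memory method for online linear regression whose Hessian estimate contains the current observation. Wang and Patel proved an $O(1/k)$ mean-square rate on events of probability close to one, assuming eight moments of the covariate $X$ and a conservative step-size condition. We determine when the rate holds with no restricting event. For step size $\eta\ne1$, it holds if and only if $\eta$ exceeds an explicit threshold and $P(|X|^2>t)=O(1/(t\log t))$. The rescaled error converges to its classical constant if and only if this $O$ is an $o$. The same equivalences hold at $\eta=1$ unless large covariates concentrate along the coordinate axes, and the conditions are sufficient in every case. Under a second moment alone, we prove almost sure convergence for every step size. Above the threshold, a second moment also gives asymptotic normality and a mean squared error of $o(\log k/k)$, which cannot be improved.

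## 1. Introduction

When regression data arrive as a stream, least squares takes the form

$$\min_\beta\ \mathbb E\big[(Y-X'\beta)^2\big],\tag{1}$$

where $X\in\mathbb R^p$. Kalman-based Stochastic Gradient Descent (k-SGD) [9] solves (1) in one pass but stores a $p\times p$ matrix. The reduced k-SGD of Wang and Patel [12] stores the last $m$ covariates and compresses the older ones into a diagonal matrix. Its Hessian and gradient estimates share an observation, so they are not conditionally independent.

The main result of [12], Theorem 2 there, bounds the mean squared distance to a "ghost" estimator by $O(1/k)$. This gives the same rate for the error. The result has three restrictions: (1) the expectation is taken only over events of probability at least $1-\delta$; (2) $X$ must have eight moments; (3) the step-size condition is not sharp. Convergence with probability one is left open.

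Related theory does not remove these restrictions. Leluc and Portier [7] prove almost sure convergence and asymptotic normality for preconditioners determined by the past. For least squares, their growth condition requires four moments of $X$. Godichon-Baggioni and Tarrago [4, Theorems 4.1 and 4.2] give unrestricted mean-square bounds for truncated preconditioners determined by the past. Their rates are slower than $1/k$, and they assume more than eight moments for stochastic Newton and more than four for AdaGrad. Toulis and Airoldi [11] study implicit updates, which use the current observation, with deterministic learning rates.

For heavy-tailed data and deterministic scalar steps, Kouritzin and Sadeghi [5] obtain almost sure rates. Li and Wu [8] obtain Gaussian limits for constant-step SGD under a second moment, and show that temporal dependence can destroy every moment of the error. We know of no necessary and sufficient condition for the mean-square rate of reduced k-SGD.

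We show that the deciding quantity is

$$\Lambda=\limsup_{t\to\infty}\ t\log t\ P(|X|^2>t)\in[0,\infty].\tag{2}$$

It is zero if $\mathbb E[|X|^2\log(1+|X|)]<\infty$, but it can be infinite when $\mathbb E|X|^2<\infty$. Our contributions are as follows.

1. We prove the unrestricted $O(1/k)$ rate under $\Lambda<\infty$ and the sharp step-size condition, and we find the exact constant when $\Lambda=0$.
2. We prove matching converses. At $\eta=1$ the tail converse needs a nondegeneracy assumption, which cannot simply be dropped.
3. Under a second moment alone, we prove almost sure convergence and asymptotic normality, and we show that the memory $m$ has no first-order effect on the mean squared error.

## 2. Method & Algorithms

Fix an integer $m\ge0$, numbers $\gamma,\eta,\omega>0$ and a deterministic $\beta_0$. Set $X_i=0$ for $i\le0$, let $\Delta_i=\operatorname{diag}(X_iX_i')$, and define

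$$D_k=\gamma I+\omega\sum_{i\le k}\Delta_i,\qquad G_k=D_{k-m-1}+\sum_{i=k-m}^{k-1}X_iX_i'.\tag{3}$$

Reduced k-SGD, in the explicit form of [12, Lemma 3], is

$$\beta_k=\beta_{k-1}+g_k(Y_k-X_k'\beta_{k-1}),\qquad g_k=\eta\,(G_k+X_kX_k')^{-1}X_k.\tag{4}$$

The gain $g_k$ is computed from one diagonal matrix and $m+1$ vectors by the Sherman–Morrison formula.

The weight $\omega$ covers two conventions in [12]. The algorithm printed there has $\omega=\gamma$, while its analysis, in equations (8) and (83), uses $\omega=1$. Our comparisons with [12] refer to $\omega=1$.

## 3. Analysis of Convergence

Following [12], we compare the iterates with auxiliary sequences. We use two. The first is the memoryless method $\bar\beta_k$, defined by (4) with $m=0$ and the same data and starting point. It keeps the random diagonal, so it records the effect of very large covariates. The second is a linear recursion that describes the ordinary fluctuations.

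We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_M^2=x'Mx$. The first two assumptions are those of [12] and **hold throughout**.

**Assumption 1.** The pairs $(X_k,Y_k)$ are i.i.d. copies of $(X,Y)$, and $Y_k=X_k'\beta_*+\varepsilon_k$ with $\mathbb E[\varepsilon_k\mid X_k]=0$ and $\mathbb E[\varepsilon_k^2\mid X_k]=\sigma^2\in(0,\infty)$.

**Assumption 2.** The matrix $Q=\mathbb E[XX']$ is finite and positive definite.

The third assumption is used only for the tail converse. It holds, for example, for every nondegenerate centered elliptical law with $p\ge2$.

**Assumption 3.** Either $\eta\neq1$, or there is $\delta>0$ such that, for all large $t$,
$$P\big(|X|^2>t,\ \|X\|_\infty^2\le(1-\delta)|X|^2\big)\ge\delta\,P(|X|^2>t).$$

Let $Q_d=\operatorname{diag}Q$, $B=(\eta/\omega)Q_d^{-1}$ and $A=BQ$. The matrix $A$ is similar to $Q^{1/2}BQ^{1/2}$, so it has positive eigenvalues $a=a_1\le\dots\le a_p$. Our step-size condition is

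$$a>\tfrac12,\qquad\text{equivalently}\qquad 2\eta Q\succ\omega Q_d.$$

It is implied by the condition $\eta>\lambda_{\max}(Q_d)/(2\lambda_{\min}(Q))$ of [12]. When it holds, set

$$\Sigma=\sigma^2(2A-I)^{-1}A^2Q^{-1},\qquad \mathcal V=\operatorname{tr}(Q\Sigma)=\sigma^2\sum_{j=1}^p\frac{a_j^2}{2a_j-1}.\tag{5}$$

This threshold and covariance have the classical stochastic approximation form [1, 3, 11]. They belong to the linear recursion

$$\ell_0=0,\qquad \ell_k=(I-A/k)\ell_{k-1}+BX_k\varepsilon_k/k.\tag{6}$$

We first remove the memory.

**Theorem 1.** *If $a>1/2$, then $\mathbb E|\beta_k-\bar\beta_k|^2=o(1/k)$.*

The next theorem needs no tail condition either.

**Theorem 2.**

*(i) For every $\eta>0$ and $b<\min(1,2a)$, we have $k^b|\beta_k-\beta_*|^2\to0$ almost surely.*

*(ii) Suppose $a>1/2$, and let $\Omega_R=\{1+\sum_{i\le k}|X_i|^2\le Rk\text{ for all }k\ge1\}$. Then $P(\Omega_R)\to1$ as $R\to\infty$, and for every $R$,*
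$$\mathbb E\big[|\beta_k-\beta_*-\ell_k|^2\,1_{\Omega_R}\big]=o(1/k).$$
*Consequently $\sqrt k(\beta_k-\beta_*)$ converges in law to $N(0,\Sigma)$.*

Our main theorem determines when the indicator can be removed.

**Theorem 3.** *Let $\mathcal R_k=\mathbb E\|\beta_k-\beta_*\|_Q^2$. If $a\le1/2$, then $k\mathcal R_k\to\infty$. If $a>1/2$, the following hold.*

*(i) Always, $\mathcal R_k=o(\log k/k)$.*

*(ii) If $\Lambda<\infty$, then $\mathcal R_k=O(1/k)$.*

*(iii) If $\Lambda=0$, then $\mathbb E|\beta_k-\beta_*-\ell_k|^2=o(1/k)$. Hence $k\,\mathbb E[(\beta_k-\beta_*)(\beta_k-\beta_*)']\to\Sigma$.*

*(iv) Under Assumption 3, $\limsup_k k\mathcal R_k\ge\mathcal V+c\Lambda$ for some $c>0$.*

*Thus, under Assumption 3,*
$$\mathcal R_k=O(1/k)\iff a>\tfrac12\ \text{ and }\ \Lambda<\infty,$$
*and, when $a>1/2$, we have $k\mathcal R_k\to\mathcal V$ if and only if $\Lambda=0$.*

The logarithm in (2) has a simple explanation. A covariate with $|X_j|^2\gg k$ inflates the diagonal and freezes part of the error until time $k$. The frozen squared error has order $1/j$. Summing over the arrival times $j\le k$ gives a contribution of order $\log k\cdot P(|X|^2>k)$.

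Finally, the ghost estimator of [12] is

$$\theta_k=\theta_{k-1}+B_kX_k(Y_k-X_k'\theta_{k-1}),\qquad B_k=\eta\,(\mathbb E[G_k+X_kX_k'])^{-1},\qquad\theta_0=\beta_0.\tag{7}$$

Its variance involves fourth moments of $X$. With those moments, Theorem 2 of [12] improves as follows.

**Corollary 4.** *If $a>1/2$ and $\mathbb E|X|^4<\infty$, then $\mathbb E\|\beta_k-\theta_k\|_Q^2=o(1/k)$.*

The proofs are in Appendix B.

## 4. Examples

**Step size.** If $Q$ is diagonal and $\omega=1$, our condition is $\eta>1/2$. The condition in [12] asks $\eta$ to exceed half the condition number of $Q$.

**A second moment is not enough.** Let $p\ge2$ and $\eta=\omega=1$. Take $X=\sqrt T\,u$, where $u$ is uniform on the unit sphere and independent of $T$. Then $A=I$, $\mathcal V=p\sigma^2$, and Assumption 3 holds. For $l\ge1$, give $T$ an atom at $t_l=\exp(4^l)$ of mass $\pi_l/(t_l\log t_l)$, and put the remaining mass at $1$.

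- If $\pi_l=1$, then $\Lambda=1$. The rate is $1/k$, but $\limsup k\mathcal R_k>p\sigma^2$.
- If $\pi_l=2^l$, then $\Lambda=\infty$, and the rate $1/k$ fails.

In both cases $\mathbb ET<\infty$, and the central limit theorem holds with the least squares covariance $\sigma^2Q^{-1}$.

**Theorem 3(i) is optimal.** Let $\epsilon_k\to0$. In the preceding example, use masses $2^{-l}/t_l$ instead, with $t_l\ge\exp(4^l)$ so large that $\epsilon_k\le4^{-l}$ for $k\ge\sqrt{t_l}$. Apply Theorem 1 and the lower bound (20), with its constant $L$, at $n=\lfloor t_l/(2L)\rfloor$. For large $l$, this gives $\mathcal R_n\ge c2^{-l}\log n/n\ge\epsilon_n\log n/n$.

**Full k-SGD needs no tail condition.** Its error is $H_k^{-1}(\gamma(\beta_0-\beta_*)+\sum_{i\le k}X_i\varepsilon_i)$, where $H_k=\gamma I+\sum_{i\le k}X_iX_i'$. The mean square of this error is at most $C\,\mathbb E\operatorname{tr}H_k^{-1}$. Discarding covariates above a fixed large size and applying Hoeffding's inequality entrywise gives $P(\lambda_{\min}(H_k)<ck)\le Ce^{-ck}$. The rate is therefore $1/k$ under Assumptions 1 and 2.

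If $\eta=\omega=1$ and $X$ always has at most one nonzero coordinate, the reduced and full methods coincide. Hence Assumption 3 cannot be deleted from Theorem 3(iv).

## 5. Conclusion and Future Goals

Above the step-size threshold, a second moment determines the limit law of reduced k-SGD. Its mean squared error also depends on rare large covariates, through $\Lambda$, and no fixed amount of memory removes this dependence. Three questions remain:

1. finding the exact tail condition at $\eta=1$ when Assumption 3 fails;
2. making the dependence of the constants on $p$ and $m$ explicit;
3. finding the exact mean-square rates when $a\le1/2$.

## References

[1] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

[2] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

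[3] V. Fabian. On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39:1327–1332, 1968.

[4] A. Godichon-Baggioni and P. Tarrago. Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370, 2023.

[5] M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM Journal on Control and Optimization*, 53, 2015.

[6] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166, 1982.

[7] R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745.

[8] X. Li and W. B. Wu. Gaussian limits for SGD without stationary moments. arXiv:2610.05599, 2026.

[9] V. Patel. Kalman-based stochastic gradient method with stop condition and insensitivity to conditioning. *SIAM Journal on Optimization*, 26:2620–2648, 2016.

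[10] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257, 1971.

[11] P. Toulis and E. M. Airoldi. Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Annals of Statistics*, 45:1694–1727, 2017.

[12] J. Wang and V. Patel. Reduced-memory Kalman based stochastic gradient descent. *OPT2020: 12th Annual Workshop on Optimization for Machine Learning*, 2020.

## Appendix A. Explicit formulas for the error and the gain

Positive constants $c,C$ may change from line to line. They may depend on the data law, the parameters of the method and $\beta_0$, but never on time indices. We write $\mathbb E[Z;F]=\mathbb E[Z1_F]$ and

$$T=|X|^2,\qquad T_k=|X_k|^2,\qquad S_k=1+\sum_{i\le k}T_i.$$

Then $\|D_k\|\le CS_k$ and $\|G_k\|\le CS_{k-1}$. Let $\mathcal G_k=\sigma(X_i,Y_i:i\le k)$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$ and $\mathcal F=\sigma(X_1,X_2,\dots)$. Sums over time start at $1$.

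**Early and late noise.** Let $e_k=\beta_k-\beta_*$ and $\Phi_{k,i}=(I-g_kX_k')\cdots(I-g_{i+1}X_{i+1}')$, with $\Phi_{k,k}=I$. For $0\le r\le\infty$, define

$$e_k^{\le r}=\Phi_{k,0}e_0+\sum_{i\le k\wedge r}\Phi_{k,i}g_i\varepsilon_i,\qquad e_k^{>r}=e_k-e_k^{\le r}.\tag{8}$$

Thus $e_k^{\le r}$ is the error when the noise is switched off after time $r$, and it equals $e_k$ for $k\le r$. Define $\ell_k^{\le r}$ and $\ell_k^{>r}$ in the same way. Given $\mathcal F$, the noises are independent and centered. For $M=I$ or $M=Q$, it follows that

$$\mathbb E[\|e_k\|_M^2\mid\mathcal F]=\mathbb E[\|e_k^{\le r}\|_M^2\mid\mathcal F]+\mathbb E[\|e_k^{>r}\|_M^2\mid\mathcal F],\tag{9}$$

and the first term on the right is nondecreasing in $r$.

**Good events.** Let $\phi=\max_j\mathbb E\exp(-X_{1,j}^2)\in(0,1)$ and $c_0=(\omega/4)\log(1/\phi)$. Set

$$\mathcal A_k=\{D_{\lfloor k/2\rfloor}\succeq c_0kI\}\quad(k\ge k_0),\qquad\mathcal A_k=\emptyset\quad(k<k_0).\tag{10}$$

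Here $k_0\ge4m+4$. When $a>1/2$, we also require $c_0k_0\ge d_0$, with $d_0$ from Lemma 6. The event $\mathcal A_k$ belongs to $\mathcal G_{k-m-1}$. On it, $S_k\ge ck$, and $G_i,D_{i-1}\succeq c_0kI$ for every $i\ge k-m$. Lemma 11 shows that its complement contributes only exponentially small terms.

**Lemma 5.** *Let $G\succeq dI$ with $d>0$, and let $g=\eta(G+xx')^{-1}x$. Put $s=x'G^{-1}x$, $\tau=|x|^2/d$ and $\chi=\tau/(1+\tau)$. Then:*

*(a) $g=\eta G^{-1}x/(1+s)$ and $d|g|^2\le\|g\|_G^2\le\eta^2(s\wedge\chi)$;*

*(b) $\|g\|_G\,|x'y|\le\eta\chi\|y\|_G$ for every $y$;*

*(c) $\|gx'\|^2\le\eta^2\min(\tau\chi,\|G\|/d)$;*

*(d) if $G$ is diagonal and $\Delta=\operatorname{diag}(xx')$, then $\|g\|_\Delta\le\eta\chi$.*

**Proof.** Sherman–Morrison gives the formula for $g$, so $\|g\|_G^2=\eta^2s/(1+s)^2$. Since $s\le\tau$ and $|x'y|\le\sqrt s\,\|y\|_G$, we obtain (a) and (b). These give the two bounds in (c). For (d), use $\sum_j(x_j^2/G_{jj})^2\le s^2$. ∎

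The strong law gives $G_k/k\to\omega Q_d$ almost surely. On each such path, $\eta(G_k/k+xx'/k)^{-1}x$ tends to $Bx$ and is eventually bounded in norm by $C|x|$. Dominated convergence with respect to the law of $X_k$ gives

$$\delta_k:=\mathbb E_{k-1}|kg_k-BX_k|^2\to0\quad\text{almost surely}.\tag{11}$$

## Appendix B. The Proofs of Theorems 1–3 and Corollary 4

We use the lemmas of Appendices C and D, whose proofs do not depend on this appendix.

### Proof of Theorem 1

Assume $m\ge1$. Bars denote quantities for the memoryless method. Put $z_k=e_k-\bar e_k$ and

$$M_k=\sum_{i=k-m+1}^kT_i,\qquad\mu_k=M_k/k,$$
$$W_k=\|e_k\|_{D_k+M_kI}^2+1+\mu_k,\qquad\Pi_k=(1\wedge\mu_k)W_k,\qquad\zeta_k=1+\max_{0\le i\le k}\mathbb E\|z_i\|_{D_i}^2.$$

By Lemma 11, $\mathbb EW_k$ and $\zeta_k$ are finite.

*Step 1: one update.* Work on $\mathcal A_k$. Let $k-m\le i\le k$, $\tau=T_i/k$ and $\chi=\tau/(1+\tau)$. Since $\|G_i-D_{i-1}\|\le CM_{i-1}$, we have

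$$D_i+M_iI\preceq C(1+\tau)G_i+CM_{i-1}I,\qquad\|e_{i-1}\|_{G_i}^2\le CW_{i-1}.$$

Lemma 5(a)–(c), with $d=c_0k$, gives

$$\|g_i\|_{D_i+M_iI}^2(X_i'e_{i-1})^2\le C\tau\chi W_{i-1},\qquad\|g_i\|_{D_i+M_iI}^2\le C\tau W_{i-1}.\tag{12}$$

Replacing $G_i$ by $D_{i-1}$ shows that (12) also holds with $\bar g_i$ in place of $g_i$. Moreover, $\|e_{i-1}\|_{D_i+M_iI}^2+1+\mu_i\le C(1+\tau)W_{i-1}$. Hence

$$\mathbb E[W_i\mid\mathcal G_{i-1},X_i]\le C(1+T_i/k)W_{i-1}.\tag{13}$$

Now take $i=k$ and $h_k=g_k-\bar g_k$. We claim that

$$\|h_k\|_{D_k}^2(X_k'e_{k-1})^2\le C\tau\chi\,\Pi_{k-1},\qquad\|h_k\|_{D_k}^2\le C\tau\,\Pi_{k-1}.\tag{14}$$

If $\mu_{k-1}>1$, this follows from (12). Otherwise use the identity

$$h_k=(D_{k-1}+X_kX_k')^{-1}(D_{k-1}-G_k)g_k.$$

It gives $\|h_k\|_{D_{k-1}}\le|D_{k-1}^{-1/2}(D_{k-1}-G_k)g_k|\le C\mu_{k-1}\|g_k\|_{G_k}$. Since $D_k\preceq C(1+\tau)D_{k-1}$, Lemma 5(a) and (b) prove (14).

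*Step 2: the mean of $\Pi_k$.* We have

$$1\wedge\mu_k\le\sum_{i=k-m+1}^k(1\wedge T_i/k),\qquad\mathbb E[(1\wedge T/k)(1+T/k)]\le2\,\mathbb ET/k.$$

For each summand, apply (13) successively at times $k,\dots,k-m+1$. Use Lemma 11 on $\mathcal A_k^c$, and recall that $W_{k-m}\ge1$. This gives $\mathbb E\Pi_k\le(C/k)\,\mathbb EW_{k-m}$ for $k\ge k_0$.

On $\mathcal A_k$, considering $\mu_k\le1$ and $\mu_k>1$ separately gives $W_k\le C\|e_k\|_{D_k}^2+2+\Pi_k$. Lemma 8 applied to $\bar e_k$, together with Lemma 11, now yields

$$\mathbb EW_k\le C\zeta_k\log(k+1)+(C/k)\,\mathbb EW_{k-m}.$$

Eventually $C/k\le1/2$, so induction gives $\mathbb EW_k\le C\zeta_k\log(k+1)$. Therefore

$$\mathbb E\Pi_k\le C\zeta_k\log(k+1)/k.\tag{15}$$

*Step 3: the difference.* For $0\le j<k$, write

$$z_k-z_j=u+h_k(\varepsilon_k-X_k'e_{k-1}),\qquad u=(I-\bar g_kX_k')z_{k-1}-z_j.$$

Let $U=\|z_{k-1}-z_j\|_{D_{k-1}}^2+k|z_j|^2$. By Lemma 5(a) and (d), $\|\bar g_k\|_{D_k}\le C$. On $\mathcal A_k$ we therefore have $\|u\|_{D_k}^2\le C(1+\tau)U$.

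Expand $\mathbb E_{k-1}\|z_k-z_j\|_{D_k}^2$ on $\mathcal A_k$. Lemma 6 bounds $\mathbb E_{k-1}\|u\|_{D_k}^2$, and the terms linear in $\varepsilon_k$ vanish. By (14), the term quadratic in $h_k$ is at most $C\Pi_{k-1}/k$. Since $(1+\tau)\tau\chi=\tau^2$, the cross term is at most

$$C\,\mathbb E[\tau]\sqrt{U\Pi_{k-1}}\le k^{-3/2}U+Ck^{-1/2}\Pi_{k-1}.$$

Take expectations, using (15) and Lemma 11:

$$\begin{aligned}\mathbb E\|z_k-z_j\|_{D_k}^2+c\,\mathbb E|z_{k-1}|^2\le{}&(1+k^{-3/2})\,\mathbb E\|z_{k-1}-z_j\|_{D_{k-1}}^2\\&+C\,\mathbb E|z_j|^2+C\zeta_{k-1}k^{-3/2}\log(k+1).\end{aligned}\tag{16}$$

First take $j=0$, so that $z_j=0$. Then $\zeta_k\le(1+Ck^{-3/2}\log(k+1))\zeta_{k-1}$, and hence $\zeta_k$ is bounded. Summing (16) gives $\sum_k\mathbb E|z_k|^2<\infty$.

We can therefore choose deterministic $j=j(n)\in[n/2,n]$ with $n\,\mathbb E|z_j|^2\to0$. Iterating (16) from $j$ to $n$ gives $\mathbb E\|z_n-z_j\|_{D_n}^2\to0$. Finally,

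$$n\,\mathbb E|z_n|^2\le C\,\mathbb E\|z_n-z_j\|_{D_n}^2+2n\,\mathbb E|z_j|^2+n\,\mathbb E[|z_n|^2;\mathcal A_n^c]\to0.\qquad∎$$

### Proof of Theorem 2

(i) By (11), Lemma 5 and dominated convergence, almost surely

$$k\,\mathbb E_{k-1}[g_kX_k']\to A,\qquad k\,\mathbb E_{k-1}\|g_kX_k'\|^2\to0,\qquad k^2\,\mathbb E_{k-1}|g_k|^2=O(1).$$

Since $QA=QBQ\succeq aQ$, expanding the square gives

$$\mathbb E_{k-1}\|e_k\|_Q^2\le\Big(1-\frac{2a-o(1)}k\Big)\|e_{k-1}\|_Q^2+O(k^{-2}).$$

The two remainder terms are $\mathcal G_{k-1}$-measurable and have the stated orders almost surely.

The Robbins–Siegmund theorem [10] says that if $U_k,s_k,t_k\ge0$ are adapted and $\mathbb E_kU_{k+1}\le(1+s_k)U_k+t_k$, then $U_k$ has a finite limit almost surely on $\{\sum(s_k+t_k)<\infty\}$. It applies to $U_k=k^{b'}\|e_k\|_Q^2$ for every $0<b'<\min(1,2a)$. Taking $b'>b$ proves (i).

(ii) The strong law gives $P(\Omega_R)\to1$. By Theorem 1 we may take $m=0$. Let $1\le r\le n$ and apply Lemma 7 with

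$$w_k=k^\kappa\,1\{S_i\le Ri\text{ for }1\le i\le k\},\qquad0<\kappa<1.$$

For $k\ge2$, we have $(w_k-w_{k-1})_+S_k\le2R\kappa w_{k-1}$. Choose $\kappa$ small, depending on $R$. The part of $\mathrm I$ containing $|y_{k-1}|^2$ is then absorbed by the left side of (21). The rest of $\mathrm I$, and $\mathrm{II}$, are at most $C_Rr^\kappa$. Lemma 11 gives $\mathrm{III}\le C$. Using Lemma 11 once more on $\mathcal A_n^c$, we obtain

$$n\,\mathbb E[|e_n^{\le r}|^2;\Omega_R]\le C_R(r/n)^\kappa+o(1).$$

Take $r=\lfloor\alpha n\rfloor$ with $0<\alpha<1$, and use

$$|e_n-\ell_n|^2\le3\big(|e_n^{\le r}|^2+|\ell_n^{\le r}|^2+|e_n^{>r}-\ell_n^{>r}|^2\big).\tag{17}$$

Lemmas 9 and 10 give $\limsup_n n\,\mathbb E[|e_n-\ell_n|^2;\Omega_R]\le C_R\alpha^\kappa+C\alpha^{2a-1}$. Let $\alpha\downarrow0$. It follows also that $\sqrt n(e_n-\ell_n)\to0$ in probability, so Lemma 9 gives the limit law. ∎

### Proof of Theorem 3

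By (9) and Lemmas 9 and 10, for $r=\lfloor\alpha n\rfloor$,

$$n\mathcal R_n=n\,\mathbb E\|e_n^{\le r}\|_Q^2+\mathcal V_\alpha+o(1),\qquad\mathcal V_\alpha=\sigma^2\sum_ja_j^2\int_\alpha^1u^{2a_j-2}\,du.\tag{18}$$

If $a\le1/2$, then $\mathcal V_\alpha\to\infty$ as $\alpha\downarrow0$, which proves the first claim. From now on $a>1/2$, so $\mathcal V_\alpha\to\mathcal V$. By Theorem 1 and the triangle inequality in $L^2$, it suffices to prove (i)–(iv) for $m=0$.

**Upper bounds.** Let $1\le r\le n$. Apply Lemma 7 with $w_k=(S_k\wedge n)^\kappa$, where $0<\kappa<1$. The increment of $w_k$ vanishes unless $S_{k-1}<n$. On that event, split $\mathrm I$ into three cases.

*Case $T_k\le S_{k-1}$.* By concavity, $(w_k-w_{k-1})S_k\le2\kappa T_kw_{k-1}$. Since $T_k$ is independent of $\mathcal G_{k-1}$, this case contributes at most

$$2\kappa\,\mathbb ET\sum_{k<n}\mathbb E[w_k|y_k|^2;\mathcal A_k]+Cr^\kappa.$$

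The constant in (21) does not depend on $\kappa$. Fix $\kappa$ so small that this sum is absorbed by the left side of (21).

*Case $S_{k-1}<T_k\le n$.* Here $w_kS_k\le CT_k^{1+\kappa}$, and $T_k\ge ck$ on $\mathcal A_{k-1}$. By independence and (23), the contribution is at most

$$C\sum_k\mathbb E[q_k]\,\mathbb E[T^{1+\kappa};ck\le T\le n]\le C\,\mathbb E[T^{1+\kappa}\log(2+T);T\le n].$$

*Case $T_k>n$.* Here $S_k\le2T_k$, so

$$S_k\wedge n\rho_k\le(2nT_k)^{1/2}(1+S_{k-1}/k)^{1/2}.$$

By independence and (23), the contribution is at most $Cn^{\kappa+1/2}\log(n+1)\,\mathbb E[T^{1/2};T>n]$.

Jensen's inequality gives $\mathrm{II}\le Cr^\kappa$. By Lemma 11, $\sum_k\mathbb E[S_k|e_k|^2;\mathcal A_{k-1}^c]<\infty$, so dominated convergence gives $\mathrm{III}=o(n^\kappa)$. On $\mathcal A_n$ we have $w_n\ge cn^\kappa$, and Lemma 11 with (9) handles $\mathcal A_n^c$. Dividing by $n^\kappa$ and writing the truncated moments as tail integrals yields

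$$n\,\mathbb E|e_n^{\le r}|^2\le C(r/n)^\kappa+C\Psi(n)+o(1),\tag{19}$$

uniformly in $r$, where

$$\Psi(n)=n^{-\kappa}\int_0^nt^\kappa\log(2+t)P(T>t)\,dt+\log(n+1)\sup_{t\ge n}tP(T>t).$$

Since $\mathbb ET<\infty$, we have $tP(T>t)\to0$, and hence $\Psi(n)=o(\log n)$. Also $\limsup\Psi(n)\le(1+1/\kappa)\Lambda$. Taking $r=n$ proves (i) and (ii). If $\Lambda=0$, take $r=\lfloor\alpha n\rfloor$, combine (17) and (19) with Lemmas 9 and 10, and let $\alpha\downarrow0$. This proves (iii).

**Lower bound.** Let $\mathcal X=\mathbb R^p$ if $\eta\ne1$. Otherwise let $\mathcal X=\{x:\|x\|_\infty^2\le(1-\delta)|x|^2\}$, with $\delta$ from Assumption 3. For nonzero $x\in\mathcal X$, put

$$U_x=\frac{\operatorname{diag}(x_1,\dots,x_p)}{|x|},\qquad\Gamma_x=U_x\Big(I-\eta\,\frac{Q_d^{-1}xx'}{x'Q_d^{-1}x}\Big).$$

Then $\|U_x\|\le1$, and $\|\Gamma_x\|\ge c$ uniformly in $x$. Indeed, if $\eta\ne1$, the rows of $\Gamma_x$ sum to $(1-\eta)x'/|x|$. If $\eta=1$, then $\Gamma_x$ agrees with $U_x$ on the hyperplane $x^\perp$. Its norm is then at least the second largest singular value of $U_x$, which is at least $\sqrt{\delta/p}$.

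By Theorem 2, $\sqrt j\,e_{j-1}$ has a nondegenerate Gaussian limit. By compactness of the sphere, its projections on unit vectors are unlikely to be near zero, uniformly in the unit vector. Apply this to a top right singular vector of $\Gamma_x$. We obtain $b,K>0$ such that, for all large $j$ and each nonzero $x\in\mathcal X$,

$$P\big(|\Gamma_xe_{j-1}|\ge3b/\sqrt j,\ \ |e_{j-1}|\le K/\sqrt j\big)\ge7/8.$$

Let $R=2\,\mathbb ET$, and let $L\ge R$ and $j_0$ be large constants. Take $j_0\le j\le n$ and condition on $X_j=x$, where $x\in\mathcal X$ and $|x|^2>Ln$. This does not change the law of the other observations. Put $y_k=e_k^{\le j-1}$, so that $y_j=(I-g_jx')e_{j-1}$. With $\hat x=x/|x|$ and $\hat D=D_{j-1}/j$,

$$g_jx'=\eta\,\frac{\hat D^{-1}\hat x\hat x'}{j/|x|^2+\hat x'\hat D^{-1}\hat x}.$$

When $\hat D$ is near $\omega Q_d$, this matrix is bounded, and

$$\|U_x(I-g_jx')-\Gamma_x\|\le C(\|\hat D-\omega Q_d\|+1/L).$$

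By the law of large numbers, for large $j_0$ and $L$ there is an event $\mathcal H\in\mathcal G_{j-1}$ of probability at least $3/4$ on which

$$S_{j-1}\le Rj,\qquad D_{j-1}\succeq d_0I,\qquad|U_xy_j|\ge2b/\sqrt j,\qquad|y_j|\le C/\sqrt j.$$

The constants $b$ and $C$ do not depend on $L$.

No noise enters $y_k$ after time $j-1$, and $D_k$ is increasing. Iterating Lemma 6 with $v=y_j$ therefore gives

$$\mathbb E[\|y_n-y_j\|_{D_n}^2;\mathcal H\mid X_j=x]\le Cn/j.$$

Since $D_n\succeq\omega|x|^2U_x^2$, it follows that

$$\mathbb E[|U_x(y_n-y_j)|^2;\mathcal H\mid X_j=x]\le C/(Lj).$$

Fix $L\ge4C/b^2$. By Markov's inequality, with conditional probability at least $1/2$ we have both $S_{j-1}\le Rj$ and $|y_n|\ge b/\sqrt j$.

The events $F_j=\{S_{j-1}\le Rj,\ T_j>Ln,\ X_j\in\mathcal X\}$, for $j\le n$, belong to $\mathcal F$. They are disjoint because $L\ge R$. For $r=\lfloor\alpha n\rfloor$ and large $n$, the monotonicity in (9) and Assumption 3 give

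$$\begin{aligned}\mathbb E|e_n^{\le r}|^2&\ge\sum_{j=j_0}^r\mathbb E[|e_n^{\le j-1}|^2;F_j]\\&\ge\sum_{j=j_0}^r\frac{b^2}{2j}\,P(T>Ln,\ X\in\mathcal X)\ \ge\ c\log n\,P(T>Ln),\end{aligned}\tag{20}$$

where $c$ does not depend on $\alpha$. Monotonicity of the tail gives $\limsup_nn\log n\,P(T>Ln)=\Lambda/L$. Substitute (20) into (18) and let $\alpha\downarrow0$ to obtain (iv). ∎

### Proof of Corollary 4

We have $B_k=B/k+O(k^{-2})$. The difference $u_k=\theta_k-\beta_*-\ell_k$ satisfies

$$\mathbb E_{k-1}u_k=(I-B_kQ)u_{k-1}+(B/k-B_k)Q\ell_{k-1},$$
$$u_k-\mathbb E_{k-1}u_k=B_k(Q-X_kX_k')(u_{k-1}+\ell_{k-1})+(B_k-B/k)X_k\varepsilon_k.$$

For large $k$, the operator norm of $I-B_kQ$ induced by $\|\cdot\|_Q$ is at most $1-a/k+O(k^{-2})$. Also $\mathbb E|\ell_k|^2=O(1/k)$. Fix $1<b<\min(2,2a)$. Young's inequality and the fourth moment give, for large $k$,

$$\mathbb E\|u_k\|_Q^2\le(1-b/k)\,\mathbb E\|u_{k-1}\|_Q^2+Ck^{-3}.$$

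Since $\sum k^{b-3}<\infty$, iteration gives $\mathbb E\|u_k\|_Q^2=O(k^{-b})$. A fourth moment implies $\Lambda=0$, so Theorem 3(iii) completes the proof. ∎

## Appendix C. Technical Lemmas

The first lemma measures the distance to an arbitrary point $v$ in the changing diagonal norm. This device comes from regret analyses of adaptive methods [2].

**Lemma 6.** *Suppose $a>1/2$. There are $d_0,c,C>0$ with the following property. Let $D\succeq d_0I$ be deterministic and diagonal, and put $\Delta=\operatorname{diag}(XX')$, $D^+=D+\omega\Delta$ and $g=\eta(D+XX')^{-1}X$. Then, for all $y,v\in\mathbb R^p$,*

$$\mathbb E\|(I-gX')y-v\|_{D^+}^2\le\|y-v\|_D^2-c|y|^2+C|v|^2,\qquad\mathbb E\|g\|_{D^+}^2\le C/\lambda_{\min}(D).$$

**Proof.** Let $u=y-v$ and $\chi=T/(\lambda_{\min}(D)+T)$. Lemma 5 gives

$$|Dg-\eta X|\le\eta\chi|X|,\qquad|u'\Delta g|\le\eta\chi|X||u|,\qquad\|g\|_{D^+}^2\le C\chi.$$

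The last bound proves the second claim. Expanding the square and using all three bounds, we get

$$\|u-gX'y\|_{D^+}^2\le\|u\|_D^2+\omega u'\Delta u-2\eta u'XX'y+C\chi T(|u|^2+|y|^2).$$

The two middle terms have mean at most $-y'(2\eta Q-\omega Q_d)y+C(|y||v|+|v|^2)$, and $2\eta Q-\omega Q_d\succ0$. Moreover, $\mathbb E[\chi T]\le\mathbb E[T^2/(d_0+T)]\to0$ as $d_0\to\infty$. Take $d_0$ large and apply Young's inequality. ∎

**Lemma 7.** *Suppose $m=0$ and $a>1/2$. Let $y_k=e_k^{\le r}$, and let $w_k\ge0$ be a function of $X_1,\dots,X_k$. Put*

$$q_k=|y_{k-1}|^2+\frac{1\{k\le r\}}k,\qquad\rho_k=1+\frac{T_k\wedge S_{k-1}}k.$$

*There is a constant $C$, independent of $n$, $r$ and the weights, such that*

$$\mathbb E[nw_n|y_n|^2;\mathcal A_n]+\sum_{k\le n}\mathbb E[w_k|y_k|^2;\mathcal A_k]\le C(\mathrm I+\mathrm{II}+\mathrm{III}),\tag{21}$$

*where*

$$\mathrm I=\sum_{k\le n}\mathbb E[(w_k-w_{k-1})_+(S_k\wedge n\rho_k)\,q_k;\mathcal A_{k-1}],$$
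$$\mathrm{II}=\sum_{k\le n\wedge r}\frac{\mathbb Ew_k}k,\qquad\mathrm{III}=\sum_{k\le n}\mathbb E[w_k(S_k\wedge n)|e_k|^2;\mathcal A_{k-1}^c].$$

**Proof.** Let $\hat w_k=w_k1_{\mathcal A_k}$, so that $\hat w_0=0$. Let $K_k=\min(\|y_k\|_{D_k}^2,\,n|y_k|^2)$. We first bound the left side of (21) by

$$C\sum_{k\le n}\mathbb E[(\hat w_k-\hat w_{k-1})_+K_k]+C\sum_{k\le n\wedge r}\mathbb E[\hat w_k]/k.\tag{22}$$

Because $\hat w_k=\int_0^\infty1\{\hat w_k>s\}\,ds$ and $(\hat w_k-\hat w_{k-1})_+=\int_0^\infty1\{\hat w_{k-1}\le s<\hat w_k\}\,ds$, it is enough to treat weights in $\{0,1\}$.

Decompose such weights into runs of ones. With $J_{j,k}=(1-\hat w_{j-1})\hat w_j\cdots\hat w_k$, we have $\hat w_k=\sum_{j\le k}J_{j,k}$. Fix $j\le n$. Take $v=0$ if $\|y_j\|_{D_j}^2\le n|y_j|^2$, and $v=y_j$ otherwise. Then $v$ is $\mathcal G_j$-measurable, and $V_k=\|y_k-v\|_{D_k}^2$ satisfies $V_j+n|v|^2=K_j$.

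For $k\ge j$, Lemma 6 gives, on $\{J_{j,k}=1\}$,

$$\mathbb E_kV_{k+1}\le V_k-c|y_k|^2+C|v|^2+C\,1\{k<r\}/k.$$

Multiply by $J_{j,k}\ge J_{j,k+1}$, take expectations, and sum over $j\le k<n$. All terms are finite by Lemma 11, and we get

$$\mathbb E[J_{j,n}V_n]+c\sum_{j\le k<n}\mathbb E[J_{j,k}|y_k|^2]\le C\,\mathbb E[J_{j,j}K_j]+C\sum_{j\le k<n\wedge r}\mathbb E[J_{j,k}]/k.$$

On $\mathcal A_n$ we have $n|y_n|^2\le CV_n+2K_j$. Summing over $j$ proves the bound (22).

On $\mathcal A_{k-1}$, we have $(\hat w_k-\hat w_{k-1})_+\le(w_k-w_{k-1})_+$ and $S_k\ge ck$. Lemma 5 also gives $\|g_k\|_{D_k}^2\le C$, $|g_k|^2\le C/k$ and $\|g_kX_k'\|^2\le C\rho_k$ there. Hence

$$\mathbb E[\|y_k\|_{D_k}^2\mid\mathcal G_{k-1},X_k]\le CS_kq_k,\qquad\mathbb E[|y_k|^2\mid\mathcal G_{k-1},X_k]\le C\rho_kq_k.$$

This part of the first sum in (22) is therefore at most $C\,\mathrm I$. On $\mathcal A_{k-1}^c$, bound the increment by $w_k$ and $K_k$ by $C(S_k\wedge n)|y_k|^2$. By (9), this part is at most $C\,\mathrm{III}$. ∎

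**Lemma 8.** *Suppose $m=0$ and $a>1/2$. Then $\mathbb E\|e_n\|_{D_n}^2\le C\log(n+1)$ for $n\ge1$. Moreover, with $q_k$ as in Lemma 7 and uniformly in $r$,*

$$\sum_{k\le n}\mathbb E\big[(1+S_{k-1}/k)^{1/2}q_k\big]\le C\log(n+1).\tag{23}$$

**Proof.** Use Lemma 6 with $v=0$ on $\mathcal A_{k-1}$, and Lemma 11 on its complement. This gives

$$\mathbb E\|e_k\|_{D_k}^2+c\,\mathbb E|e_{k-1}|^2\le\mathbb E\|e_{k-1}\|_{D_{k-1}}^2+C/k.$$

Summing proves the first claim and, by (9), also $\sum_{k\le n}\mathbb Eq_k\le C\log(n+1)$.

Let $x_k=\mathbb E[\sqrt{S_k/k}\,|e_k|^2]$, which is finite. By (9) and $\mathbb ES_k\le Ck$, it remains to prove $\sum_{k\le n}x_k\le C\log(n+1)$. We may assume that $n$ is a power of two.

Apply Lemma 7 with $r=\infty$ and $w_k=\sqrt{S_k}$ at each horizon $t=1,2,4,\dots,n$. Multiply by $t^{-1/2}$ and add. For $S,\rho>0$, splitting at $t=S/\rho$ into two geometric series gives

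$$\sum_{t\text{ dyadic}}t^{-1/2}(S\wedge t\rho)\le C\sqrt{S\rho}.$$

Since $w_k-w_{k-1}\le T_k/\sqrt{S_k}$, the terms $\mathrm I$ add up to at most $C\sum_{k\le n}\mathbb E[T_k\sqrt{\rho_k}\,q_k]$. Each term $\mathrm{II}$ contributes at most $C$. The terms $\mathrm{III}$ add up to at most $C\sum_k\mathbb E[S_k|e_k|^2;\mathcal A_{k-1}^c]\le C$. On the left side, each $k\le n$ has a horizon $t\in[k,2k)$, and Lemma 11 removes the restriction to $\mathcal A_k$. Thus

$$\sum_{k\le n}x_k\le C\log(n+1)+C\sum_{k\le n}\mathbb E[T_k\sqrt{\rho_k}\,q_k].$$

Now $\sqrt{\rho_k}\le\sqrt2+1\{T_k>k\}\sqrt{S_{k-1}/k}$. By independence,

$$\sum_{k\le n}x_k\le C\log(n+1)+C\sum_{k=2}^n\mathbb E[T;T>k]\,x_{k-1}.$$

Since $\mathbb E[T;T>k]\to0$, all but a fixed finite number of terms in the last sum can be absorbed on the left. ∎

**Lemma 9.** *Let $0<\alpha<1$ and $r=\lfloor\alpha n\rfloor$. Then $n\,\mathbb E\|\ell_n^{>r}\|_Q^2\to\mathcal V_\alpha$, as defined in (18). If $a>1/2$, then also*

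$$n\,\mathbb E|\ell_n^{\le r}|^2\le C\alpha^{2a-1},\qquad n\,\mathbb E[\ell_n\ell_n']\to\Sigma,\qquad\sqrt n\,\ell_n\Rightarrow N(0,\Sigma).$$

**Proof.** Write $Q^{1/2}BQ^{1/2}=O\operatorname{diag}(a_1,\dots,a_p)O'$ with $O$ orthogonal. The vectors $Z_i=O'Q^{-1/2}X_i\varepsilon_i$ are i.i.d. and centered, with covariance $\sigma^2I$. The $j$th coordinate of $O'Q^{1/2}\ell_n$ is

$$\sum_{i\le n}\frac{a_j}i\prod_{l=i+1}^n\Big(1-\frac{a_j}l\Big)Z_{i,j}.$$

The coefficient of $Z_{i,j}$ is $O(i^{a_j-1}n^{-a_j})$. As $i\to\infty$, it is asymptotic to $a_ji^{a_j-1}n^{-a_j}$, uniformly in $n\ge i$. Riemann sums give the moment statements. If $a>1/2$, the largest coefficient is $o(n^{-1/2})$, so Lindeberg's condition holds and gives the limit law. ∎

**Lemma 10.** *For every $m\ge0$, $\eta>0$ and $0<\alpha<1$, with $r=\lfloor\alpha n\rfloor$, we have $n\,\mathbb E|e_n^{>r}-\ell_n^{>r}|^2\to0$.*

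**Proof.** Constants here may depend on $\alpha$. The difference $u_k=e_k^{>r}-\ell_k^{>r}$ has $u_r=0$ and satisfies

$$u_k=(I-g_kX_k')u_{k-1}+\xi_k,\qquad\xi_k=(A/k-g_kX_k')\ell_{k-1}^{>r}+(g_k-BX_k/k)\varepsilon_k.$$

Work on $\mathcal A_r$, with $r<k\le n$. Then $G_k\succeq c_0rI$. Lemma 5 and dominated convergence give $\delta_k\le C$, $\mathbb E_{k-1}\|g_kX_k'\|\le C/n$ and $\mathbb E_{k-1}\|g_kX_k'\|^2\le o(1/n)$. The last bound is deterministic and uniform in $k$. Therefore

$$\mathbb E_{k-1}|u_k|^2\le(1+C/n)|u_{k-1}|^2+n|\mathbb E_{k-1}\xi_k|^2+2\,\mathbb E_{k-1}|\xi_k|^2.$$

Since $A=\mathbb E[BXX']$, Cauchy–Schwarz gives $|\mathbb E_{k-1}\xi_k|^2\le C\delta_k|\ell_{k-1}^{>r}|^2/n^2$. The last two terms in the display are thus at most

$$Cn^{-2}(\delta_k+o(1))\big(1+n|\ell_{k-1}^{>r}|^2\big).$$

The variable $\delta_k$ is $\mathcal F$-measurable, and $\mathbb E[|\ell_k^{>r}|^2\mid\mathcal F]\le CS_n/n^2$ for $k\le n$. Iteration gives

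$$n\,\mathbb E[|u_n|^2;\mathcal A_r]\le C\,\mathbb E\Big[\Big(\max_{r<k\le n}\delta_k+o(1)\Big)(1+S_n/n);\mathcal A_r\Big].$$

The first factor is bounded on $\mathcal A_r$ and tends to zero by (11). The averages $S_n/n$ are uniformly integrable, so the right side tends to zero. Finally, $\mathbb E[|u_n|^2;\mathcal A_r^c]$ is exponentially small by (9), the conditional bound on $\ell_n^{>r}$, and Lemma 11. ∎

## Appendix D. Bounding the error when the diagonal is small

The event $\mathcal A_k^c$ is exponentially unlikely, but we must rule out a compensating growth of the error on it. We handle moderate covariates with the log-determinant argument of Lai and Wei [6], and large covariates with a product that is linear in each $T_i$.

**Lemma 11.** *For every $m\ge0$, $\eta>0$ and $K\ge1$, there are $c,C>0$ such that*

$$\mathbb E[S_l(1+|e_j|^2);\mathcal A_k^c]\le Ce^{-ck}\qquad\text{whenever }k\ge0\text{ and }0\le j\le l\le K(k+1).$$

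*In particular, $\mathbb E[S_l|e_j|^2]<\infty$ for all $j\le l$.*

**Proof.** Let $f_i=(S_i/S_{i-1})(1+\|g_iX_i'\|)^2\ge1$. Then $S_l\|\Phi_{j,i}\|^2\le f_1\cdots f_l$ for $i\le j\le l$. Since $|g_i|^2\le\eta^2/\gamma$, formula (8) gives

$$\mathbb E[S_l(1+|e_j|^2)\mid\mathcal F]\le C(l+1)\prod_{i\le l}f_i.\tag{24}$$

Lemma 5(c), with $d=\gamma$, gives

$$f_i\le C(1+T_i/S_{i-1})(1+T_i\wedge S_{i-1})\le C_1(1+T_i).\tag{25}$$

Fix $H\ge1$, and call $i$ *moderate* if $T_i\le H$. Let $s_i=X_i'G_i^{-1}X_i$. For moderate $i$, we have

$$T_i/S_{i-1}\le Cs_i,\qquad s_i\le H/\gamma,\qquad\|g_iX_i'\|\le\eta\sqrt{Hs_i/\gamma}.$$

Hence $\log f_i\le C_H\sqrt{s_i}$.

Define $\tilde D_i$ like $D_i$, using only moderate indices. Then $G_i\succeq\tilde D_{i-m-1}\succeq\tilde D_i/C_H$. For moderate $i$, it follows that

$$s_i\le C_H\operatorname{tr}\big(\tilde D_i^{-1}(\tilde D_i-\tilde D_{i-1})\big)\le C_H\log\frac{\det\tilde D_i}{\det\tilde D_{i-1}}.$$

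The sum of $s_i$ over moderate $i\le l$ is therefore at most $C_H\log(l+1)$. By Cauchy–Schwarz and (25),

$$\prod_{i\le l}f_i\le\exp\big(C_H\sqrt{l\log(l+1)}\big)\prod_{i\le l}\psi_i,\qquad\psi_i=1+C_1(1+T_i)1\{T_i>H\}.\tag{26}$$

The $\psi_i$ are i.i.d. with mean $1+\epsilon_H$, where $\epsilon_H\to0$ as $H\to\infty$. This proves finiteness, and with it the claim for $k<k_0$.

For $k\ge k_0$, we may enlarge $l$ to $\lfloor K(k+1)\rfloor$. The definition of $c_0$ gives

$$1_{\mathcal A_k^c}\le\phi^{-k/4}\sum_{h=1}^p\exp\Big(-\sum_{i\le k/2}X_{i,h}^2\Big).$$

Since $\mathbb E[\psi_i\exp(-X_{i,h}^2)]\le\phi+\epsilon_H$, independence gives

$$\mathbb E\Big[\prod_{i\le l}\psi_i;\mathcal A_k^c\Big]\le p\,\phi^{-k/4}(\phi+\epsilon_H)^{\lfloor k/2\rfloor}(1+\epsilon_H)^{K(k+1)}.$$

Choose $H$ so large that $\phi^{-1/4}(\phi+\epsilon_H)^{1/2}(1+\epsilon_H)^K<1$. The last bound then decays exponentially in $k$, while the remaining factors in (24) and (26) are $e^{o(k)}$. ∎
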